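# THE PRICE OF TRANSITIVITY UNDER INDEPENDENT CRITERIA

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule that compares options on several criteria can produce cycles, and then even the best single ordering misses some of its verdicts. The FULCRUM paper calls the accuracy of that ordering the *transitivity ceiling* and finds it near 0.9 on samples with five independent criteria. We determine how far it can fall in a large population of random options with $m$ independent criteria. For MAX-GAP, where the largest score difference decides, and for every rule that adds up monotone per-criterion comparisons, the ceiling is at least $\frac12+cm^{-1/4}$. The constant is absolute and the criteria may have any laws, provided fewer than half of all pairs are tied. The exponent is optimal: MAX-GAP on uniform scores has ceiling $\frac12+(0.406\ldots+o(1))m^{-1/4}$. For FULCRUM's Gaussian MAX-GAP generator with growing $m$, the ceiling is $\frac12+(0.492\ldots+o(1))m^{-1/6}$, while no linear utility exceeds $\frac12+m^{-1/2+o(1)}$. For rules that are only required to be monotone, the worst-case exponent under the same conditions is $1/2$.

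## 1 Introduction

Replacing a pairwise rule by one score per option has a cost whenever the rule cycles. Take options with scores $(3,0,1)$, $(1,3,0)$ and $(0,1,3)$, and let the largest difference decide each pair. The second option beats the first, the third beats the second, and the first beats the third. An ordering gets at most two verdicts right.

Anonymous (2027) studies this rule under the name MAX-GAP, as part of the FULCRUM framework, and expresses the best accuracy of an ordering through a minimum feedback arc set. That paper's strongest experiment, World M, draws five independent Gaussian criteria. The ceiling there is 0.931, and a learned pair-dependent comparator gains 7.3 points over a linear Bradley–Terry model. The paper's closed-form bound on the ceiling is $1-f_3/3$, where $f_3$ is the fraction of cyclic triples. On large tournaments this bound cannot go below $11/12-o(1)$.

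Two questions follow. How large can the gain over a single ordering become when the criteria are independent? Could another comparison rule make it larger? We make three contributions, all for options drawn independently from a product law.

- *Lower bound.* For MAX-GAP and every additive rule with tie probability below one half, some rounded additive utility has accuracy at least $\frac12+cm^{-1/4}$. No assumption is made on moments, symmetry or relative scales.
- *Sharpness.* MAX-GAP on uniform scores attains this order. We find the leading constant for uniform scores and for World M as $m\to\infty$. In both cases an explicit additive utility is asymptotically optimal among all orderings. In World M, linear utilities obtain a vanishing share of its advantage over chance.
- *Role of additivity.* Over all monotone rules with tie probability below one half, the smallest ceiling is $\frac12+m^{-1/2+o(1)}$. Monotonicity alone therefore does not give the exponent $1/4$.

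Sections 2–3 give the setting, Section 4 the results, and Appendix A the proofs.

## 2 Problem Setting and the Population Ceiling

An option is a vector in $\mathbb R^m$. Throughout, $a$ and $b$ are independent options with law $\mu=\mu_1\times\dots\times\mu_m$, and $d=a-b$. All functions are measurable, and $c,C$ denote positive absolute constants.

A *rule* is an antisymmetric function $f(a,b)\in\{-1,0,1\}$, where $1$ means that $a$ wins and $0$ is a tie. It is *decisive* if ties have probability zero. The *advantage* of a utility $u:\mathbb R^m\to\mathbb R$ and the optimal advantage are
$$\operatorname{adv}(u)=\mathbb E\big[f(a,b)\operatorname{sgn}(u(a)-u(b))\big],\qquad A=\sup_u\operatorname{adv}(u).$$
With half credit for ties, $u$ has accuracy $(1+\operatorname{adv}(u))/2$. We call $(1+A)/2$ the *population ceiling*. It is the large-sample limit of the ceiling in Theorem 5 of Anonymous (2027).

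**Proposition 1 (Sample and population).** *Fix $m$, $\mu$ and a decisive rule. Let $C_n$ be the largest fraction of pairs that a linear order predicts correctly among $n\ge2$ independent options. Then $\mathbb E C_n\ge(1+A)/2$, and $C_n\to(1+A)/2$ almost surely.*

Write $g(a)=\mathbb E_b f(a,b)$. For a decisive rule, a triple $a,b,b'$ is cyclic when $f(a,b)$, $f(b,b')$ and $f(b',a)$ agree. Three signs $x,y,z$ agree with indicator $(1+xy+yz+zx)/4$, so a random triple is cyclic with probability
$$f_3=\tfrac14-\tfrac34\,\mathbb E g^2. \tag{1}$$

For arbitrary tournaments on $n$ options, the smallest ceiling is $\frac12+\Theta(n^{-1/2})$ (Spencer, 1971; Fernandez de la Vega, 1983), which guarantees nothing in the population limit. Ceilings tending to one half correspond to quasi-randomness (Chung & Graham, 1991). Kalyanasundaram & Shapira (2013) detect quasi-randomness by traces of even powers, a device we also use.

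In social choice, independent voters play the role of independent criteria. Kalai (2002) gave the Fourier form of (1), and Kalai (2010) showed that noise-sensitive monotone voting rules yield asymptotically random tournaments. Those rules see only the signs of the differences, whereas MAX-GAP depends on their sizes. Hązła et al. (2020) show that, in several random dice models, an additive statistic predicts almost every verdict. Our additive statistic predicts verdicts barely better than chance, and the task is to prove that no ordering does appreciably better.

In preference learning, selection of the largest gap appears as the top-1 salient feature model of Bower & Balzano (2020). They prove estimation bounds and measure intransitivity by simulation on Gaussian features. We know of no earlier rate in $m$ for the ceiling of MAX-GAP or for the worst additive rule.

## 3 Additive and Monotone Comparison Rules

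**Definition 1.** A rule is *monotone* if $f(a,b)$ is nondecreasing in every coordinate of $a$. It is *additive* if
$$f(a,b)=\operatorname{sgn}\sum_{h=1}^m\phi_h(a_h,b_h),$$
where each $\phi_h:\mathbb R^2\to\mathbb R$ is antisymmetric and nondecreasing in its first argument.

Additive rules are the monotone case of nontransitive additive conjoint measurement (Fishburn, 1991). They include weighted majority, as well as the additive difference model and lexicographic semiorders of Tversky (1969). They also include FULCRUM's soft gate when its weight matrix is diagonal and nonnegative and it has no strength term or intercept. In that case $\phi_h$ is a nonnegative multiple of $d_he^{\beta|d_h|}$.

MAX-GAP returns $\operatorname{sgn}d_{h^\star}$, where $h^\star$ is the first index maximizing $|d_h|$. Positive per-criterion scales can be absorbed into $\mu$. MAX-GAP is the pointwise limit of the additive rules
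$$f^{(k)}(a,b)=\operatorname{sgn}\sum_h3^{-h}d_h^{2k+1}\qquad(k\to\infty), \tag{2}$$
so it is monotone.

## 4 Bounds on the Ceiling

### 4.1 A lower bound for every additive rule

The first step replaces a comparison on one criterion by a utility difference that is almost always at least as large. The cost in second moment is a square root.

**Lemma 1 (Utility majorant).** *Let $X,Y$ be independent real variables with a common law. Let $K:\mathbb R^2\to[-1,1]$ be antisymmetric and nondecreasing in its first argument, and put $p=\mathbb EK(X,Y)^2$. For $0<\eta\le1$ there is a function $\theta$, nondecreasing on a set of full measure, such that $\delta=|\theta(X)-\theta(Y)|$ satisfies*
$$\mathbb E\big(|K(X,Y)|-\delta\big)_+^2\le\eta p,\qquad \mathbb E\delta^2\le100\,\eta^{-2}\sqrt p.$$

**Theorem 1 (Lower bound).** *Let $\mu$ be any product law. Let $f$ be additive or MAX-GAP, with tie probability less than $1/2$. Then some utility of the form $u(a)=\lfloor\sum_hu_h(a_h)\rfloor$ has*
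$$\operatorname{adv}(u)\ge5\cdot10^{-6}\,m^{-1/4}.$$
*Moreover, $\|g\|_2\ge10^{-4}m^{-1/4}$.*

The proof rescales and clips the $\phi_h$ so that their second moments $p_h$ sum to $1/2$. The majorants then have total variance $O(\sum_h\sqrt{p_h})=O(\sqrt m)$. Their sum thus carries a signal of constant size against fluctuations of size $m^{1/4}$.

### 4.2 MAX-GAP attains the bound

An upper bound must cover every ordering, however complicated. The following standard spectral estimate does so.

**Lemma 2 (Spectral bound).** *If a square-integrable kernel $R$ has singular values $s_1\ge s_2\ge\cdots$ as an operator on $L^2(\mu)$, then every utility $u$ satisfies*
$$\big|\mathbb E\,R(a,b)\operatorname{sgn}(u(a)-u(b))\big|\le\frac4\pi\sum_j\frac{s_j}{j}.$$

Define
$$\psi_h(x)=\mathbb E[f(a,b)\mid a_h=x],\qquad\Psi(a)=\sum_h\psi_h(a_h).$$
For a threshold $s>0$, put
$$D_h(x)=\mathbb P(|x-b_h|\ge s),\qquad t_h=\mathbb ED_h(a_h),\qquad q_h=\mathbb ED_h(a_h)^2.$$

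**Theorem 2 (Additive reduction).** *Let $f$ be MAX-GAP and $\mu$ a product law. Suppose that $\Lambda=\sum_ht_h\ge9\ln m+6$, and set*
$$\varepsilon=\sum_hq_h+\Lambda^{1/2}\big(\max_ht_h\big)^{1/3}.$$
*Then $\|g-\Psi\|_2\le C\varepsilon$, and both $A$ and $\operatorname{adv}(\Psi)$ are within $C\varepsilon$ of $\mathbb E|\Psi(a)-\Psi(b)|$.*

**Theorem 3 (Exact asymptotics).** *Let $f$ be MAX-GAP and let $m\to\infty$.*

*(a) If the criteria are independent and uniform on $(0,1)$, then*
$$A\sim\operatorname{adv}(\Psi)\sim c_U\,m^{-1/4},\qquad c_U=2\pi^{-1/4}\sqrt{1-2^{-1/2}}\approx0.813,$$
*and $\mathbb Eg^2\sim\sqrt\pi\,(1-2^{-1/2})\,m^{-1/2}$.*

*(b) (World M.) Let the criteria be independent with $a_h\sim N(0,\lambda_h^2)$, where the scales $\lambda_h$ are drawn once, independently and log-uniformly from $[1/2,2]$. For almost every sequence of scales,*
$$A\sim\operatorname{adv}(\Psi)\sim c_M\,m^{-1/6},\qquad c_M=3^{1/4}\pi^{-2/3}\,\Gamma(2/3)\,(\ln16)^{1/6}\approx0.985,$$
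*whereas the best linear utility has advantage at most $m^{-1/2+o(1)}$.*

**Corollary 1 (Price of transitivity).** *Over product laws and decisive additive rules, the infimum of the population ceiling is $\frac12+\Theta(m^{-1/4})$ and the supremum of $f_3$ is $\frac14-\Theta(m^{-1/2})$. The same holds for MAX-GAP alone, over product laws for which it is decisive.*

The largest possible gain of these rules over the best ordering is therefore $\frac12-\Theta(m^{-1/4})$. Theorem 3(b) also separates two losses in World M. Requiring transitivity reduces the advantage from $1$ to order $m^{-1/6}$. Requiring linearity reduces it by a further factor of at least $m^{1/3-o(1)}$.

### 4.3 Monotone rules without additivity

**Theorem 4 (Monotone rules).** *(a) For every product law and every monotone rule with tie probability less than $1/2$,*
$$A\ge\frac{1}{32\sqrt{2m\ln(64m)}}.$$
*(b) For all large $m$, some decisive monotone rule on $m$ independent uniform criteria has $A\le Cm^{-1/2}(\ln m)^{7/2}$.*

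Part (a) adapts the influence argument used in weak learning of monotone Boolean functions (see Blum et al., 1998; O'Donnell & Wimmer, 2013). Part (b) places MAX-GAP inside an antisymmetric version of the tribes function (Ben-Or & Linial, 1990). Composing tribes with a noise-sensitive inner function is an idea found in Mossel & O'Donnell (2003).

## 5 Conclusion

**Limitations.** The theorems assume independent criteria and noise-free verdicts. The upper bounds concern the population, so the number of options tends to infinity before $m$ does. The asymptotic formulas are not numerical estimates for $m=5$. The constant in Theorem 1 is not optimized, and Theorem 4 leaves a logarithmic gap. Gates with general weight matrices need not be monotone and are not covered.

**Conclusion.** With independent criteria and few ties, every additive rule leaves some ordering an advantage of order at least $m^{-1/4}$. MAX-GAP on uniform scores leaves no more. Up to a constant factor, it is therefore as hard to replace by a ranking as any additive rule can be.

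## Reproducibility Statement

Appendix A proves all results. No proof depends on a simulation or computer calculation.

## A Proofs

### A.1 Proposition 1 (Sample and population)

Sort the sample by a utility $u$, breaking ties at random. This shows that $2C_n-1$ is at least the average of $f\cdot\operatorname{sgn}(u(a)-u(b))$ over sample pairs. That average has mean $\operatorname{adv}(u)$ and converges to it almost surely, by the strong law for bounded U-statistics. Both lower bounds follow.

For the upper bound, fix $\eta>0$. Choose a finite partition into cells $E_i$ of positive measure and an antisymmetric kernel $f'$, constant on products of cells, with $|f'|\le1$ and $\mathbb E|f-f'|\le\eta$. Almost surely, the sample average of $|f-f'|$ is eventually at most $2\eta$, and the cell counts satisfy $n_i/n\to\mu(E_i)$.

Since $f$ is decisive, $\mu$ has no atoms. Split each $E_i$ into $n_i$ parts of equal measure, one for each sample point in it. Given an order on the sample, let $u$ on each part be the rank of its point. All parts have measure $(1+o(1))/n$. The advantages of $u$ and of the sample order against $f'$ therefore differ by $o(1)$, uniformly over orders. Hence $\limsup(2C_n-1)\le A+3\eta$. □

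### A.2 Lemma 1 (Utility majorant)

First let $X,Y$ be uniform on $(0,1)$. For $0<r\le1/2$ put $k(r)=K(1-r,r)$. This function is nonincreasing with values in $[0,1]$. Since $K(1-x,y)\ge k(\max(x,y))$ for $x,y\le1/2$, integration over the two corner squares gives
$$4\int_0^{1/2}r\,k(r)^2\,dr\le p. \tag{3}$$
Using $k\le1$, we obtain
$$\Big(\int_0^{1/2}k^2\Big)^2=2\int_0^{1/2}k(r)^2\int_0^rk(z)^2\,dz\,dr\le\frac p2. \tag{4}$$
With $\rho(z)=\min(z,1-z)$, define the nondecreasing function
$$\theta(x)=\frac2\eta\int_{1/2}^x\frac{k(\rho(z)/2)}{\rho(z)}\,dz.$$

Take $x<y$ and let $r=\min(x,1-y)$. Both points lie in $[r,1-r]$, so $|K(x,y)|\le k(r)$.

Suppose $y-x\ge\eta r$. If $r=x$, then $\rho\le2r$ on $[x,x+\eta r]$, and the integrand there is at least $k(r)/(2r)$. If $r=1-y$, the same holds on $[y-\eta r,y]$. In either case $\theta(y)-\theta(x)\ge k(r)$.

Thus only pairs with $y-x<\eta r$ contribute to the first expectation. There are two orders of the pair and two choices of the endpoint attaining $r$. By (3),
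$$\mathbb E(|K|-\delta)_+^2\le4\int_0^{1/2}\eta r\,k(r)^2\,dr\le\eta p.$$

Hardy's inequality (Hardy et al., 1952) states that $\int_0^\infty(\int_r^\infty F(z)\,dz/z)^2dr\le4\int_0^\infty F^2$ for $F\ge0$. Together with (4), it gives
$$\mathbb E\delta^2\le2\,\mathbb E\theta^2=\frac{16}{\eta^2}\int_0^{1/2}\Big(\int_r^{1/2}k(z/2)\frac{dz}z\Big)^2dr\le\frac{128}{\eta^2}\sqrt{\frac p2}\le\frac{100\sqrt p}{\eta^2}.$$

For a general law, write $X=Q(U)$ and $Y=Q(U')$, where $Q$ is the quantile function and $U,U'$ are independent uniforms. Construct $\tilde\theta$ for the kernel $K(Q(\cdot),Q(\cdot))$, and put $\theta(X)=\mathbb E[\tilde\theta(U)\mid X]$. The fibres of $Q$ are ordered intervals, so $\theta$ is nondecreasing on a set of full measure. If $X\ne Y$, then $\delta$ is the conditional mean of $|\tilde\theta(U)-\tilde\theta(U')|$ given $X,Y$. If $X=Y$, then $K=\delta=0$. Jensen's inequality preserves both bounds. □

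### A.3 Theorem 1 (Lower bound)

Let $f$ be additive.

**Normalization.** The function $T\mapsto\sum_h\mathbb E\min(\phi_h^2/T^2,1)$ is continuous and tends to $0$ as $T\to\infty$. As $T\to0$ it tends to $\sum_h\mathbb P(\phi_h\ne0)\ge\mathbb P(f\ne0)>1/2$. Divide all $\phi_h$ by a $T$ at which it equals $1/2$. This leaves $f$ unchanged.

Let $K_h$ be $\phi_h$ clipped to $[-1,1]$ and let $p_h=\mathbb EK_h^2$, so that $\sum_hp_h=1/2$. Apply Lemma 1 with $\eta=1/50$ to obtain $\theta_h$. Put
$$\Theta(a)=\sum_h\theta_h(a_h),\qquad Z=\Theta(a)-\Theta(b).$$

**Random signs.** Generate $(a_h,b_h)$ by drawing two values from $\mu_h$, sorting them as $x_h\ge y_h$, and giving $x_h$ to $a$ exactly when an independent fair sign $\zeta_h$ equals $1$. Define nonnegative vectors, depending only on the sorted values, by
$$w_h=\phi_h(x_h,y_h),\qquad\delta_h=\theta_h(x_h)-\theta_h(y_h),\qquad v=\frac{w}{\max(1,\|w\|)},$$
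where $\|\cdot\|$ is the Euclidean norm. Then $\|v\|\le1$ and $v_h\le|K_h|$. Also $\|v\|^2=\min(\|w\|^2,1)\ge1-\prod_h(1-K_h^2)$. Independence, Lemma 1 and $\sum_h\sqrt{p_h}\le\sqrt{m/2}$ give
$$\mathbb E\|v\|\ge1-e^{-1/2},\qquad\mathbb E\|(v-\delta)_+\|^2\le\frac1{100},\qquad\mathbb E\|\delta\|^2\le500^2\sqrt{m/2}. \tag{5}$$
Set $S=\zeta\cdot v$, $Y=\zeta\cdot(\delta-v)_+$ and $R=\zeta\cdot(v-\delta)_+$. Then $f=\operatorname{sgn}S$ and $Z=S+Y-R$.

**Clipped correlation.** Let $\tau$ clip to $[-M,M]$. It is nondecreasing and 1-Lipschitz, so
$$\begin{aligned}f\,\tau(Z)&\ge\operatorname{sgn}(S)\,\tau(Y)+|S|\,\mathbf 1\{|S|+|Y|\le M\}-|R|\\&\ge\operatorname{sgn}(S)\,\tau(Y)+|S|-\frac{|S|(|S|+|Y|)}M-|R|.\end{aligned}$$
Average over $\zeta$. Nondecreasing functions of independent variables have nonnegative covariance (Harris, 1960). Both $\operatorname{sgn}S$ and $\tau(Y)$ are nondecreasing and odd in $\zeta$, so the first term has nonnegative mean. Hölder's inequality with $\mathbb E_\zeta S^2=\|v\|^2$ and $\mathbb E_\zeta S^4\le3\|v\|^4$ gives $\mathbb E_\zeta|S|\ge\|v\|/\sqrt3$. Applying Cauchy–Schwarz to the other terms,
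$$\mathbb E_\zeta[f\,\tau(Z)]\ge\frac{\|v\|}{\sqrt3}-\frac{1+\|\delta\|}M-\|(v-\delta)_+\|.$$
By (5),
$$\mathbb E[f\,\tau(Z)]\ge0.12-\frac{500\,m^{1/4}}M. \tag{6}$$

**Rounding.** For $t\in[0,1]$ let $u^t(a)=\lfloor\Theta(a)/M+t\rfloor$. A uniformly shifted unit grid separates two points at distance $r$ with probability $\min(r,1)$. Hence
$$\int_0^1\operatorname{adv}(u^t)\,dt=\frac{\mathbb E[f\,\tau(Z)]}M. \tag{7}$$
With $M=10^4m^{1/4}$, some $t$ has $\operatorname{adv}(u^t)\ge7\cdot10^{-6}m^{-1/4}$.

Letting $M\to\infty$ in (6) instead gives
$$0.12\le\mathbb E[fZ]=2\operatorname{Cov}(g,\Theta)\le\sqrt2\,\|g\|_2\,\big(\mathbb E\|\delta\|^2\big)^{1/2}.$$
So $\|g\|_2\ge10^{-4}m^{-1/4}$.

**MAX-GAP.** The rules (2) satisfy $\mathbb P(f^{(k)}\ne f)\to0$. For large $k$ their tie probability is below $1/2$. Replacing $f^{(k)}$ by $f$ changes every advantage by at most $2\,\mathbb P(f^{(k)}\ne f)$, and the corresponding functions $g$ converge in $L^2$. Both claims follow. □

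### A.4 Lemma 2 (Spectral bound)

On $L^2(0,1)$, the kernel $\Sigma(x,y)=\operatorname{sgn}(x-y)$ has the orthonormal eigenbasis $e^{i\pi kx}$, for odd integers $k$, with eigenvalues $2/(i\pi k)$. Its $j$th singular value is thus at most $4/(\pi j)$.

Let $U$ be an independent uniform variable and put
$$X=\mathbb P_b(u(b)<u(a))+U\,\mathbb P_b(u(b)=u(a)).$$
Then $X$ is uniform, and $T\varphi=\mathbb E[\varphi(X)\mid a]$ is a contraction from $L^2(0,1)$ to $L^2(\mu)$. The operator $T\Sigma T^*$ has kernel $\operatorname{sgn}(u(a)-u(b))$, so the singular values of this kernel obey the same bound. Von Neumann's trace inequality, $|\operatorname{tr}(R^*R')|\le\sum_js_j(R)s_j(R')$ for Hilbert–Schmidt operators, finishes the proof. □

### A.5 Theorem 2 (Additive reduction)

The hypothesis forces $\max_ht_h\ge1/m$, so $\varepsilon\ge m^{-1/3}$.

**Localization.** Write $f(a,b)=F(d)$. Let $N_h$ act on functions of $d$ by setting $d_h=0$, and put $F_B=\prod_{h\in B}(I-N_h)F$.

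Fix $H\subseteq[m]$ with $|H|\le6$. Call $d$ *exceptional* if $|d_k|<s$ for all $k\notin H$. This has probability at most $e^{-(\Lambda-6)}\le m^{-9}$. Suppose $d$ is not exceptional, $h\in H$ and $|d_h|<s$. Then zeroing $d_h$ does not change $F$, even after other coordinates in $H$ have been zeroed. Thus, for $B\subseteq H$ with $|B|\le2$, we always have $|F_B|\le4$, and
$$|F_B(d)|\le4\prod_{h\in B}\mathbf 1\{|d_h|\ge s\}\quad\text{unless $d$ is exceptional.} \tag{8}$$

**The function $g$ is nearly additive.** Let $\Delta_h$ subtract the mean over $a_h$. The $\Delta_h$ are commuting orthogonal projections. In the orthogonal decomposition $g=\sum_Bg_B$ (Efron & Stein, 1981), the constant term is zero and the singleton terms sum to $\Psi$. Therefore
$$\|g-\Psi\|_2^2\le\sum_{h<k}\|\Delta_h\Delta_kg\|_2^2.$$
Each term of $F-F_{\{h,k\}}$ ignores $d_h$ or $d_k$, so $\Delta_h\Delta_kg=\Delta_h\Delta_k\,\mathbb E_bF_{\{h,k\}}(a-b)$. By (8) with $H=\{h,k\}$, its norm is at most
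$$4\|D_h(a_h)D_k(a_k)\|_2+4m^{-9/2}=4\sqrt{q_hq_k}+4m^{-9/2}.$$
Hence $\|g-\Psi\|_2\le4\sum_hq_h+4m^{-7/2}\le C\varepsilon$.

**A sixth-power trace.** Let $R(a,b)=f(a,b)-g(a)+g(b)$. Let $J$ project onto constants and put $P=I-J$. As an operator, $R=PfP$ is skew-adjoint, so
$$\sum_js_j(R)^6=\big|\operatorname{tr}(fP)^6\big|.$$

Consider a hexagon with vertex set $\mathbb Z_6$, in which edge $e$ joins $e$ to $e+1$ and carries two options $a^e,b^e$. For $\mathbf j\in\{0,\dots,m\}^{\mathbb Z_6}$, impose $b_h^{v-1}=a_h^v$ whenever $h\le j_v$. Apart from these identifications, all values are independent, with law $\mu_h$ in coordinate $h$. Put
$$\Omega(\mathbf j)=\mathbb E\prod_{e}F(a^e-b^e).$$
On any one edge, the two options are independent with law $\mu$.

Expand each $P$ as $I-J$. Choosing $I$ at vertex $v$ corresponds to $j_v=m$, and choosing $J$ to $j_v=0$. Telescoping in all six indices gives
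$$\operatorname{tr}(fP)^6=\sum_{\mathbf h\in[m]^{\mathbb Z_6}}\ \sum_{E\subseteq\mathbb Z_6}(-1)^{|E|}\,\Omega(\mathbf h-\mathbf 1_E). \tag{9}$$

Fix $\mathbf h$. In the inner sum we may replace the factor $F$ on each edge $e$ by $F_{\{h_e,h_{e+1}\}}$. To see this, expand the difference between the two products. Every resulting term has an edge whose factor ignores coordinate $h_v$, for one of its endpoints $v$. That term involves at most one of $b_{h_v}^{v-1}$ and $a_{h_v}^v$. Its expectation is the same whether or not these are identified, so it cancels between $E$ and $E\cup\{v\}$ for $v\notin E$.

Apply (8) with $H=\{h_v:v\in\mathbb Z_6\}$. Each of the 64 modified expectations is at most $4^6(6m^{-9}+\mathbb P(\mathcal E))$ in absolute value. Here $\mathcal E$ is the event that, for every $v$, both edges at $v$ have a gap of at least $s$ in coordinate $h_v$.

The probability of $\mathcal E$ factors over $h\in H$. Suppose $h$ labels $j$ vertices.

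- If $j=1$, its factor is $q_h$ or $t_h^2\le q_h$, according to whether the two values at that vertex are identified.
- If $j\in\{2,3\}$, at least three edges are constrained. Two of them are vertex-disjoint and hence independent, so the factor is at most $t_h^2$.
- If $j\ge4$, at least five edges are constrained. Three of them are vertex-disjoint, so the factor is at most $t_h^3$.

For every $j\ge2$ the factor is thus at most $t_h^{1+j/3}$.

Group the tuples $\mathbf h$ by the partition of $\mathbb Z_6$ into vertices with equal labels, and sum over the label of each block. A singleton contributes at most $\sum_hq_h\le\varepsilon$. A block of size $j\ge2$ contributes at most $\Lambda(\max_ht_h)^{j/3}\le\varepsilon^j$, since $\Lambda\ge1$. There are boundedly many partitions, so (9) gives
$$\sum_js_j(R)^6\le C(\varepsilon^6+m^{-3})\le2C\varepsilon^6.$$

**All orderings.** Since $\sum_jj^{-6/5}<\infty$, Hölder's inequality and Lemma 2 bound the contribution of $R$ to any advantage by $C\varepsilon$. With the bound on $g-\Psi$, every $u$ satisfies
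$$\Big|\operatorname{adv}(u)-\mathbb E\big[(\Psi(a)-\Psi(b))\operatorname{sgn}(u(a)-u(b))\big]\Big|\le C\varepsilon.$$
The expectation is at most $\mathbb E|\Psi(a)-\Psi(b)|$, with equality for $u=\Psi$. □

### A.6 Theorem 3 (Exact asymptotics) and Corollary 1

In both models the largest gap is almost surely unique. Put $W_h(r)=\prod_{k\ne h}\mathbb P(|d_k|<r)$. Comparisons decided by $k\ne h$ contribute nothing to $\psi_h$, because swapping $a_k$ and $b_k$ reverses them. Therefore
$$\psi_h(x)=\mathbb E\big[\operatorname{sgn}(x-b_h)\,W_h(|x-b_h|)\big]. \tag{10}$$
The variables $\psi_h(a_h)$ are independent and centred. Let $V=\sum_h\mathbb E\psi_h^2$. In each model we compute $V$ and check that
$$\varepsilon=o(\sqrt V),\qquad\sum_h\mathbb E|\psi_h|^{5/2}=o(V^{5/4}). \tag{11}$$
Lyapunov's theorem then shows that $(\Psi(a)-\Psi(b))/\sqrt{2V}$ is asymptotically standard normal. Its first absolute moment converges because its second moment is $1$. Theorem 2 yields
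$$A\sim\operatorname{adv}(\Psi)\sim2\sqrt{V/\pi},\qquad\mathbb Eg^2\sim V. \tag{12}$$

**(a) Uniform scores.** Here $\mathbb P(|d_h|\ge r)=(1-r)^2$. For $r\le1/2$, (10) becomes
$$\psi_h(1-r)=-\psi_h(r)=\int_r^{1-r}(1-z^2)^{m-1}\,dz.$$
So $\sqrt m\,\psi_h(1-y/\sqrt m)\to\int_y^\infty e^{-z^2}dz$, dominated by $\int_y^\infty e^{-z^2/2}dz$. Dominated convergence and integration by parts give
$$\sqrt m\,V\to2\int_0^\infty\Big(\int_y^\infty e^{-z^2}dz\Big)^2dy=\sqrt\pi\,(1-2^{-1/2}).$$
Choose $s$ with $t_h=(1-s)^2=(9\ln m+6)/m$. For large $m$ we have $D_h\le\sqrt{t_h}$, so $q_h\le t_h^{3/2}$ and $\varepsilon=O(m^{-1/3}\ln m)$. Also $\|\psi_h\|_\infty=O(m^{-1/2})=o(\sqrt V)$. This proves (11), and (12) gives (a).

**(b) World M: the largest gap.** Halving all scores, we may take $a_h\sim N(0,e^{-2\xi_h})$, with the $\xi_h$ independent and uniform on $[0,\kappa]$, where $\kappa=\ln4$. By the Dvoretzky–Kiefer–Wolfowitz inequality and Borel–Cantelli, their empirical distribution function is almost surely within $m^{-1/3}$ of the uniform one for all large $m$. Fix such a sequence.

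Let $G(r)=\mathbb P(|N(0,2)|\ge r)$. By the standard properties of Mills' ratio,
$$G(r)e^{r^2/4}\text{ is decreasing on }[0,\infty)\text{ and asymptotic to }\frac2{\sqrt\pi\,r}. \tag{13}$$
Define $L>0$ by $G(L)=\kappa L^2/(2m)$. Then
$$L^2\sim4\ln m,\qquad e^{-L^2/4}\sim\frac{\sqrt\pi\,\kappa L^3}{4m}. \tag{14}$$

Put $z_h=L^2\xi_h$. The measure with mass $\kappa L^2/m$ at each $z_h$ gives $[0,z]$ mass $\min(z,\kappa L^2)+o(1)$, uniformly in $z$. Hence
$$\frac{\kappa L^2}m\sum_hH_{m,h}\to\int_0^\infty H(z)\,dz \tag{15}$$
whenever $H$ is continuous, $|H_{m,h}|=O(e^{-cz_h})$, and $H_{m,h}-H(z_h)\to0$ uniformly for bounded $z_h$.

Write $\Lambda(r)=\sum_hG(re^{\xi_h})$ and $r=L+\alpha/L$. For fixed $\alpha$, (13) shows that the ratios $G(re^{\xi_h})/G(L)$ meet these conditions with $H(z)=e^{-(\alpha+z)/2}$. Each summand of $\Lambda(r)$ is at most $G(r)\to0$. Thus, uniformly in $h$,
$$\Lambda(r)\to e^{-\alpha/2},\qquad W_h(r)\to\exp(-e^{-\alpha/2}). \tag{16}$$
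For $-L^2\le\alpha\le0$ we have $L^2-r^2\ge|\alpha|$. By (13) and $\Lambda(L)\to1$, for large $m$ and all such $\alpha$,
$$\Lambda(r)\ge\tfrac12e^{|\alpha|/4},\qquad W_h(r)\le\exp\big(1-\tfrac12e^{|\alpha|/4}\big). \tag{17}$$

**Moment bounds.** Choose $s$ with $\Lambda(s)=9\ln m+6$. By (17), $s^2=L^2-O(\ln\ln m)$. So $e^{-s^2/4}=m^{-1+o(1)}$ and $\max_ht_h\le m^{-1+o(1)}$.

Let $X$ be standard normal and $\bar\Phi$ its tail function. The bound $\bar\Phi(y)\le e^{\gamma^2/2-\gamma y}$ holds for all real $y$ and $\gamma\ge0$. Taking $\gamma=s/(p+1)$ gives $\mathbb E\bar\Phi(s-X)^p\le e^{-ps^2/(2p+2)}$. Since $se^{\xi_h}\ge s$, for fixed $p\ge1$,
$$\mathbb ED_h^p\le2^pe^{-ps^2/(2p+2)}=m^{-2p/(p+1)+o(1)}.$$
Also $|\psi_h|\le D_h+m^{-9}$ by (10). Taking $p=2$ and $p=5/2$ gives
$$\varepsilon\le m^{-1/3+o(1)},\qquad\sum_h\mathbb E|\psi_h|^{5/2}\le m^{-3/7+o(1)}. \tag{18}$$

**The variance.** Let $x,y,y'$ be independent with law $\mu_h$, and put $r=x-y$ and $r'=x-y'$. By (10),
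$$\mathbb E\psi_h^2=\mathbb E\big[\operatorname{sgn}(rr')\,W_h(|r|)\,W_h(|r'|)\big].$$
Given $x$, the mean of $\mathbf 1\{r>0\}W_h(|r|)$ increases in $x$ and the mean of $\mathbf 1\{r'<0\}W_h(|r'|)$ decreases. These two functions of $x$ have nonpositive covariance. Opposite signs therefore contribute at most $2(t_h+m^{-9})^2$ in absolute value, which sums to at most $m^{-1+o(1)}$. By (17), the region $\min(|r|,|r'|)<L/2$ contributes less than any power of $1/m$. What remains is twice the integral over $r,r'\ge L/2$.

The density of $(r,r')$ is
$$\frac{e^{2\xi_h}}{2\pi\sqrt3}\exp\big(-e^{2\xi_h}Q/3\big),\qquad Q=r^2-rr'+r'^2.$$
Substitute $r=L+\alpha/L$ and $r'=L+\beta/L$, with Jacobian $L^{-2}$. Then
$$Q=L^2+\alpha+\beta+\frac{\alpha^2-\alpha\beta+\beta^2}{L^2}.$$
For bounded $\alpha,\beta,z_h$, we have $e^{2\xi_h}\to1$ and $e^{2\xi_h}Q=L^2+\alpha+\beta+2z_h+o(1)$. On the whole region, $e^{2\xi_h}\le16$ and $Q\ge3r^2/4\ge3L^2/16$, so
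$$e^{2\xi_h}Q\ge Q+2\xi_hQ\ge L^2+\alpha+\beta+\tfrac38z_h.$$
This bound and (17) justify dominated convergence in $\alpha,\beta$ and the use of (15). With (16), we obtain
$$V\sim2\cdot\frac m{\kappa L^2}\cdot\frac{e^{-L^2/3}}{2\pi\sqrt3\,L^2}\Big(\int_{\mathbb R}e^{-\alpha/3}\exp(-e^{-\alpha/2})\,d\alpha\Big)^2\int_0^\infty e^{-2z/3}\,dz.$$
The two integrals equal $2\Gamma(2/3)$ and $3/2$. By (14), the powers of $L$ cancel:
$$V\sim\frac{\sqrt3}2\,\Gamma(2/3)^2\Big(\frac\kappa{4\pi m}\Big)^{1/3}.$$
The discarded terms are indeed $o(V)$. Since $1/3>1/6$ and $3/7>5/12$, (18) implies (11). Now (12) gives the constant $c_M$.

**Linear utilities.** Let $u(a)=w\cdot a$ with $w\ne0$, normalized so that $\sum_hw_h^2e^{-2\xi_h}=1$. Then $\sum_h|w_h|\le4\sqrt m$. Put $Y_h=\sum_{k\ne h}w_kd_k$. Averaging over the sign of the deciding difference gives
$$\begin{aligned}\operatorname{adv}(u)&\le\sum_h\mathbb P\big(h^\star=h,\ |Y_h|\le|w_hd_h|\big)\\&\le m^{-9}+\sum_h\mathbb P\big(|d_h|\ge s,\ |Y_h|\le|w_hd_h|\big).\end{aligned}$$
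The Gaussian $Y_h$ is independent of $d_h$. Its variance $2(1-w_h^2e^{-2\xi_h})$ is at least $1$ for all but at most one $h$. That index contributes at most $\max_ht_h$. Every other index contributes at most
$$|w_h|\,\mathbb E\big[|d_h|\,\mathbf 1\{|d_h|\ge s\}\big]\le2|w_h|e^{-s^2/4}.$$
The total is at most $m^{-1/2+o(1)}$, uniformly in $w$. □

**Corollary 1.** Theorem 1 bounds $A$ and $\mathbb Eg^2$ from below in both classes. Part (a) matches both orders for MAX-GAP. Under the uniform law, the additive rules (2) are decisive, and their values of $A$ and $\mathbb Eg^2$ converge to those of MAX-GAP. Identity (1) converts the bounds on $\mathbb Eg^2$ into bounds on $f_3$. □

### A.7 Theorem 4 (Monotone rules)

**(a)** Write $a_h=Q_h(x_h)$ and $b_h=Q_h(y_h)$, with quantile functions $Q_h$ and independent uniforms $x_h,y_h$. Given the unordered pairs $\{x_h,y_h\}$, the verdict is a nondecreasing odd function of the fair signs $\zeta_h=\operatorname{sgn}(x_h-y_h)$. Let $\partial_hf\in[0,1]$ be half its increment in $\zeta_h$. The Poincaré inequality on the cube gives
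$$\mathbb E_\zeta f^2\le\sum_h\mathbb E_\zeta(\partial_hf)^2\le\sum_h\mathbb E_\zeta\,\partial_hf=\sum_h\mathbb E_\zeta[f\zeta_h].$$
Hence $\sum_h\mathbb E[f\zeta_h]\ge1/2$.

The kernel $K_h(x,y)=\mathbb E[f\mid x_h=x,\,y_h=y]$ is antisymmetric and nondecreasing in $x$. The map $(x,y)\mapsto((1+x)/2,\,y/2)$ does not decrease it, has Jacobian $1/4$, and sends $\{x>y\}$ onto $\{x-y>1/2\}$. Thus
$$\int_{x>y}K_h\le4\int_{x-y>1/2}K_h\le8\int_{x>y}(x-y)K_h.$$
Put $\Theta(a)=\sum_h\mathbb E[x_h\mid a_h]$ and $Z=\Theta(a)-\Theta(b)$. It follows that
$$\mathbb E[fZ]=\sum_h\mathbb E[f\cdot(x_h-y_h)]\ge\frac1{16}.$$

The variable $Z$ is a sum of $m$ independent centred terms in $[-1,1]$. Let $\tau$ clip at $M=\sqrt{2m\ln(64m)}$. Hoeffding's inequality gives $\mathbb E|Z-\tau(Z)|\le2me^{-M^2/(2m)}=1/32$. So $\mathbb E[f\,\tau(Z)]\ge1/32$, and the rounding identity (7) yields $A\ge1/(32M)$.

**(b)** Let $k$ be the largest integer with $k^42^k+1\le m$, so that $m=\Theta(k^42^k)$. A *group* consists of $k^2$ criteria compared by MAX-GAP. A *block* consists of $k$ groups. Its verdict $B$ is $1$ if all its groups return $1$, is $-1$ if all return $-1$, and is $0$ otherwise.

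Use $N=k2^k$ disjoint blocks, and let the first nonzero block decide. If all are zero, one further criterion, with difference $d_0$, decides. Any remaining criteria are ignored. The resulting rule is
$$f=\operatorname{sgn}\Big(\sum_{j\le N}3^{-j}B_j+3^{-N-1}\operatorname{sgn}d_0\Big),$$
which is monotone and decisive.

Let $f_0$ omit the last term. It differs from $f$ with probability $(1-2^{1-k})^N\le e^{-2k}$. On the $L^2$ space of one block, let $J$ project onto constants, let $P=I-J$, and let $T$ be the self-adjoint contraction with kernel $1-|B|$. As an operator,
$$f_0=\sum_{j=1}^NT^{\otimes(j-1)}\otimes B\otimes J^{\otimes(N-j)}.$$
Antisymmetry gives $JBJ=0$, so $B=PBP+PBJ+JBP$. The projections $I^{\otimes(j-1)}\otimes P\otimes J^{\otimes(N-j)}$ have mutually orthogonal ranges $\mathcal H_j$. We bound the three resulting sums.

- The $j$th term containing $PBP$ maps $\mathcal H_j$ to itself and vanishes on its orthogonal complement. These terms sum to an operator of norm at most $\|B\|_{L^2}=2^{(1-k)/2}$.
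- The $j$th term containing $PBJ$ has range in $\mathcal H_j$ and norm at most $\|B\mathbf 1\|_2$. Their sum has norm at most $\sqrt N\,\|B\mathbf 1\|_2$.
- The terms containing $JBP$ are the negative adjoints of those containing $PBJ$.

Let $g_1,\dots,g_k$ be the functions $g$ of the groups in a block. They are independent and centred, and $\mathbb Eg_i^2=O(1/k)$ by Theorem 3(a). Since
$$B\mathbf 1=\prod_i\frac{1+g_i}2-\prod_i\frac{1-g_i}2,$$
we get $\|B\mathbf 1\|_2\le2^{1-k}(1+O(1/k))^{k/2}=O(2^{-k})$. The largest singular value of $f_0$ is therefore
$$s_1=O(\sqrt k\,2^{-k/2})=O(k^{5/2}m^{-1/2}).$$
Finally, $\sum_js_j^2\le1$, so Cauchy–Schwarz on the terms $j>m$ gives $\sum_js_j/j\le s_1(1+\ln m)+m^{-1/2}$. By Lemma 2,
$$A\le e^{-2k}+\frac4\pi\big(s_1(1+\ln m)+m^{-1/2}\big)=O\big(m^{-1/2}(\ln m)^{7/2}\big).\qquad\square$$
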